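\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mom}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\diag}{diag}

\title{In which dimensions can an interpolation stencil cluster the
spectrum of two-level discontinuous Galerkin methods?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a 1D interior penalty discretization, Gander and Lucero Lorca found an
interpolation stencil that leaves a two-level method with finitely many
distinct eigenvalues, whatever the mesh size. We ask up to which dimension $d$
this is possible if the stencil may have any finite width. We consider
$\mathbb{Q}_1$ elements on periodic Cartesian meshes, standard coarsening and
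Galerkin coarse operators. Besides their method, we study the additive and the
symmetric red-black multiplicative Schwarz methods built from the same cell
solves. For $d\ge3$ no stencil clusters any of the three: the eigenvalues fill
an interval that does not depend on the stencil. For $d=2$ and penalty
$\delta_0\ge5/2$, there is a stencil that leaves the multiplicative method with
three eigenvalues and the additive method with six, except at finitely many
frequencies. For these two methods, clustering is thus possible exactly in
dimensions one and two. The existence proof uses Hermitian forms over a
function field and gives no bound on the width. For the original method in 2D,
we rule out cellwise interpolation and obtain clustering for $\delta_0\ge5/2$
with an independently chosen restriction; its Galerkin version with wide
stencils remains open for $\delta_0\ge5/4$.
\end{abstract}

\section{Interpolation Stencils for a Model Problem}

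The transfer operators of geometric multigrid are stencils: one list of
weights, repeated in every coarse cell. Local Fourier Analysis (LFA) rests on
this repetition \cite{Brandt}, and it has been used to tune two-level methods
for discontinuous Galerkin (DG) discretizations \cite{Hemker,GL20}. Tuning
normally shrinks the intervals that the spectrum occupies. Gander and Lucero
Lorca \cite{GL21} found that in 1D a discontinuous interpolation can shrink them
to points, so that a Krylov method terminates. The tensor product of their
stencil lost this property in 2D, and they asked whether another interpolation
could restore it. A wide stencil has as many free weights as we like. Is
clustering then only a matter of having enough parameters? Or does the space
dimension set a limit that no width can overcome?

The other exact results we know of are one dimensional \cite{Kaya}, or use ideal
interpolation, as in the recent algebraic construction of Lucero Lorca, McCoid
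and Outrata \cite{LMO}. For our problem, ideal interpolation is a stencil when
every second cell is eliminated, but the coarse space then keeps half of the
unknowns instead of the fraction $2^{-d}$. For a single matrix, the spectra of
its compressions are described by interlacing \cite{FanPall}, and a coarse space
not spanned by eigenvectors can lower the spectral radius \cite{CV}. Using such
results frequency by frequency gives in general a dense interpolation. The
difficulty is to obtain a finite stencil.

We discretize the Poisson equation on the periodic unit cube with the symmetric
interior penalty method \cite{Arnold}, using $\mathbb{Q}_1$ elements, $2J$ cells
per direction and the penalty $\delta_0/h$ with $\delta_0>1$. In 1D, in the
nodal basis and up to scaling, the matrix $A$ has diagonal blocks $\delta_0I$
and couples a cell to its right neighbor by
$\left(\begin{smallmatrix}-1/2&0\\1-\delta_0&-1/2\end{smallmatrix}\right)$, as in
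\cite{GL21}. In $d$ dimensions, $A$ is the sum over the directions of this matrix
tensorized with mass matrices.

A coarse cell consists of $n:=2^d$ fine cells. It carries $n^2$ fine and $n$
coarse unknowns. An \emph{interpolation stencil} is a real operator $P$ of fixed
finite reach that commutes with translations by coarse cells. Its symbol
$\widehat P$ is an $n^2\times n$ matrix of real Laurent polynomials in
$w_k=e^{i\theta_k}$, which we require to have rank $n$ for some $\theta$. We set
$A_0:=P^\intercal AP$ and $\Pi_0:=PA_0^{+}P^\intercal A$, where $A_0^+$ is the
pseudoinverse.

We color the cells red and black like a checkerboard. Let $\Pi_r$ and $\Pi_b$ be
the $A$-orthogonal projections onto the functions supported on one color. They
consist of independent cell solves, and $\Pi_r+\Pi_b=D^{-1}A$, where $D$ is the
cell block diagonal of $A$. With a relaxation parameter $\alpha\neq0$, we combine
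these ingredients in three standard ways, with error operators
\begin{enumerate}
\item $E_h:=(I-\Pi_0)(I-\alpha D^{-1}A)$, the \emph{hybrid} method of
\cite{GL21};
\item $E_a:=I-\alpha(\Pi_r+\Pi_b+\Pi_0)$, the \emph{additive} Schwarz method,
see \cite{FK};
\item $E_m:=(I-\Pi_0)(I-\Pi_r)(I-\Pi_b)(I-\Pi_r)$, the \emph{multiplicative}
Schwarz method with one symmetric sweep.
\end{enumerate}
A stencil \emph{clusters} a method if the eigenvalues of its error operator, for
all $J$ together, form a finite set. In 1D all three methods can be clustered:
the first by \cite{GL21}, and the others by ideal interpolation, for which
$\Pi_r+\Pi_0=I$ at nonzero frequencies. Our main results concern $d\ge2$.

\begin{theorem}\label{thm:no}
Let $d\ge3$ and $\delta_0>1$, or let $d=2$ and $1<\delta_0<5/4$. For each of the
three methods there is an interval of positive length, depending only on $d$,
$\delta_0$ and $\alpha$, such that for every interpolation stencil each point of
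the interval is a limit of eigenvalues of the error operator as $J\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:yes}
Let $d=2$, $\delta_0\ge5/2$ and $y:=1-2/\delta_0$. For all $a<y^2<b$ sufficiently
close to $y^2$, there are an interpolation stencil $P$ and a finite set $\Sigma$
of frequencies such that for $\theta\notin\Sigma$
\[
\widehat E_m(\widehat E_m-a)(\widehat E_m-b)=0,\qquad
\operatorname{spec}(\widehat\Pi_r+\widehat\Pi_b+\widehat\Pi_0)
=\{1,\,2,\,1\pm\sqrt a,\,1\pm\sqrt b\}.
\]
In particular, $P$ clusters the multiplicative and the additive method.
\end{theorem}

\section{Study of obstructions by Local Fourier Analysis}

Let $\beta:=1-1/\delta_0\in(0,1)$ and $y:=2\beta-1$. In the orthonormal Legendre
basis of a cell, and up to a constant factor, the symbol of $A$ at the fine
frequency $\varphi$ is $D-B(\varphi)$. Here $D$ and $B(\varphi)$ are the Kronecker
sums over the $d$ directions of
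\begin{equation}\label{eq:symbol}
D_1=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad
B_1(\varphi_k)=\begin{pmatrix}\cos\varphi_k&-i\sqrt3\,\beta\sin\varphi_k\\
i\sqrt3\,\beta\sin\varphi_k&-3y\cos\varphi_k\end{pmatrix}.
\end{equation}
With $c=\cos\varphi_k$, we have
\begin{equation}\label{eq:det}
\det(B_1-tD_1-xI)=(c-t-x)(-3yc-3t-x)-3\beta^2(1-c^2).
\end{equation}
This is a quadratic polynomial in $c$ with leading coefficient $3(1-\beta)^2>0$.
Taking $t=1$ and $x=0$ shows that $D_1-B_1$ is positive definite for $c<1$.

On the mesh with $J$ coarse cells per direction, all our operators split into
blocks indexed by $\theta\in(2\pi/J)\Z^d$ modulo $2\pi$. From now on we work with
these blocks and drop the hats. The block $A(\theta)$ is unitarily equivalent to
the direct sum of the matrices $D-B(\varphi)$ over the $n$ aliases $\varphi$ with
$2\varphi=\theta$. It is positive definite for $\theta\ne0$.

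Ordering the red unknowns first, we write
\[
A=\begin{pmatrix}D_r&-C\\-C^*&D_b\end{pmatrix},\quad
T:=I-D^{-1}A,\quad
G:=D_b^{-1}C^*D_r^{-1}C,\quad
H:=\begin{pmatrix}D_r^{-1}C\\I\end{pmatrix}.
\]
All these matrices have real Laurent polynomial entries. The spectrum of $T$ is
symmetric about $0$, and the eigenvalues of $G$ are the squares of the $n^2/2$
largest eigenvalues of $T$. The sweep $(I-\Pi_r)(I-\Pi_b)(I-\Pi_r)$ annihilates
the red functions and maps $Hz$ to $HGz$.

We first exclude constant eigenvalues of $T$, by the usual argument of Floquet
theory.

\begin{lemma}\label{lem:flat}
For every $t\in\R$, the exponents of $w_1$ in $\det(T-tI)$ range exactly from
$-n^2/2$ to $n^2/2$. In particular, $t$ is not an eigenvalue of $T(\theta)$ for
all $\theta$.
\end{lemma}

\begin{proof}
The coefficients of $e^{\pm i\varphi_1}$ in $B_1(\varphi_1)$ have determinant
$3(1-\beta)^2/4\neq0$. Hence the extreme terms of $\det(B(\varphi)-tD)$ are nonzero
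constant multiples of $e^{\pm in\varphi_1}$. Now multiply over the $n$ aliases.
\end{proof}

Let $S$ be the sweep for the multiplicative method, and $S:=T$ for the other two.
It is self-adjoint in the $A$ inner product, and its eigenvalues
$s_1\ge\dots\ge s_{n^2}$ are continuous in $\theta$. Let $\ell(s):=s$ for the
multiplicative method, and $\ell(s):=1-\alpha+\alpha s$ for the other two.

\begin{lemma}\label{lem:interval}
Let $d\ge2$ and $\min_\theta s_j<s<\max_\theta s_{j+n}$ for some $j$. Then for
every stencil, $\ell(s)$ is a limit of eigenvalues of the error operator as
$J\to\infty$.
\end{lemma}

\begin{proof}
Call $\theta\neq0$ regular if $P(\theta)$ has rank $n$. Regular points form a dense
open set. At such a point, let $\tau$ be the $j$-th largest eigenvalue of $S-\Pi_0$
for the additive method. For the other two, let it be the $j$-th largest
eigenvalue of the compression of $S$ to $\ker\Pi_0$. Then $\ell(\tau)$ is an
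eigenvalue of the error operator, and the min-max principle gives
$s_j\ge\tau\ge s_{j+n}$. So $\tau<s$ at one regular point and $\tau>s$ at another.

We may choose these points so that the segment joining them avoids $2\pi\Z^d$. On
the segment, the maximal minors of $P$ are analytic and have finitely many common
zeros. Dividing these out extends the range of $P$, and hence $\tau$,
continuously. Thus $s$ is a limit of values of $\tau$ at regular points. Each of
these is a limit of values at mesh frequencies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
At the corner $\theta=(\pi,\dots,\pi)$, all $n$ aliases have $\varphi_k=\pm\pi/2$,
and $B_1-tD_1$ has the eigenvalues $-2t\pm\sqrt{t^2+3\beta^2}$. Choosing the minus
sign in exactly one direction, we find that $B(\varphi)-tD$ has the eigenvalue
$-2dt+(d-2)\sqrt{t^2+3\beta^2}$ with multiplicity $d$. For $d\ge3$, this vanishes at
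some $t_*>0$. So $t_*$ is an eigenvalue of $T$ of multiplicity at least
$dn\ge3n$.

It follows that $s_{i+1}=\dots=s_{i+3n}=s_*$ at the corner for some $i$, where
$s_*$ is $t_*$ or $t_*^2$. By Lemma \ref{lem:flat}, the function $s_{i+n+1}$ takes
a value $s'\ne s_*$ somewhere. If $s'>s_*$ we apply Lemma \ref{lem:interval} with
$j=i+1$, and if $s'<s_*$ with $j=i+n+1$. In both cases it covers all $s$ between
$s_*$ and $s'$.

For $d=2$, the same computation shows that the largest eigenvalue of $T$ at the
corner is $\beta$. At $\theta=0$ the matrices \eqref{eq:symbol} are diagonal, and
the eigenvalues of $T$ include $1$ and $-y$ once, and $(1-3y)/4$ and $(-1-3y)/4$
twice. If $\delta_0<5/4$, then $\beta<1/5$ and these six numbers exceed $1/5$. So
Lemma \ref{lem:interval} applies with $j=1$.
\end{proof}

For $d=2$ the multiplicity at the corner is only $2n$, which is just small enough
to be compatible with interlacing. There is, however, a condition on the width.

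\begin{proposition}\label{prop:width}
Let $d=2$ and $\delta_0>1$. If a stencil clusters one of the three methods, then
$\det A$ divides $\det A_0$, and $A_0$ couples coarse cells that are not
neighbors. In particular, no interpolation acting within each coarse cell
clusters any of the methods.
\end{proposition}

\begin{proof}
Let $E$ be the error operator. The rational function $\det(I-E)$ takes finitely
many values at the regular mesh frequencies, so it is constant. The constant is
nonzero, since all eigenvalues of $S$ are less than $1$ for $\theta\neq0$. For each
method, $I-E=(X+PA_0^{-1}Y)A$ with Laurent polynomial matrices $X$ and $Y$. Hence
\[
\det(I-E)\,\det A_0=\det\begin{pmatrix}A_0&Y\\-P&X\end{pmatrix}\det A .
\]
By Lemma \ref{lem:flat}, the exponents of $w_1$ in $\det A$ range from $-8$ to $8$.
If $A_0$ coupled only neighbors, those in $\det A_0$ would lie between $-4$ and $4$.
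\end{proof}

\section{Construction of a clustering stencil in 2D}

Let now $d=2$ and $\delta_0\ge5/2$, so that $1/5\le y<1$. We look for a stencil of
the form $P=HP_b$, with $P_b$ of size $8\times4$. The values on the red cells are
thus obtained by local solves, as in reduction based multigrid \cite{RTW}. On the
black unknowns we use the energy
\[
\langle z,z'\rangle:=z^*H^*AHz'=z^*D_b(I-G)z',\qquad \|z\|^2:=\langle z,z\rangle .
\]
It is positive definite for $\theta\ne0$, and $G$ is self-adjoint for it. Our aim is
a four dimensional subspace $W$, depending rationally on $w$, on which the
compression of $G$ has constant eigenvalues. Its orthogonal complement will be the
range of $P_b$.

\subsection{The spectrum of the sweep}

\begin{lemma}\label{lem:gap}
Let $g_1\ge\dots\ge g_8\ge0$ be the eigenvalues of $G(\theta)$.
\begin{enumerate}
\item There is $y_0\in[0,y)$ with $g_5\le y_0^2$ and $g_4\ge y^2$ for all $\theta$.
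Moreover, $g_4=y^2$ only at $\theta=0$, where $g_4<g_3=g_2<g_1=1$.
\item The equality $g_1=g_4$ holds for only finitely many $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_-(c)\le x_+(c)$ be the eigenvalues of $B_1-tD_1$. Those of $B(\varphi)-tD$ are
the sums $x_\pm(c_1)+x_\pm(c_2)$, where $c_k=\cos\varphi_k$.

1. Take $t=y$, and recall that \eqref{eq:det} is convex in $c$. For $x=0$ it vanishes
at $c=-1$ and is negative at $c=1$. Hence $x_+>0$, except that $x_+(-1)=0$. For
$x=-1-y$ it vanishes at $c=-1$ and equals $2(1-5y)\le0$ at $c=1$. Hence
$x_-\le-1-y$. For $x=1+y$ it equals
\[
(1+2y-c)(1+4y+3yc)-\tfrac34(1+y)^2(1-c^2).
\]
This is positive, because $1+2y-c\ge(1+y)(1-c)$, $1+2y-c>0$ and
$1+4y+3yc>\frac34(1+y)(1+c)$. The diagonal entries of $B_1-yD_1$ are less than $1+y$,
so $x_+<1+y$.

Therefore $B(\varphi)-yD$ has three negative eigenvalues, and the fourth is positive
except at $\varphi=(\pi,\pi)$, where it is zero. Each alias thus contributes to $T$
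one eigenvalue $\ge y$ and three eigenvalues $<y$, and compactness gives $y_0$. At
$\theta=0$, the four large eigenvalues are $1$, $(1+3y)/4$ twice, and $y$.

2. If $g_1=g_4=t^2$ with $t>0$, then $t$ is the largest eigenvalue at all four
aliases. So there is $x$ with $x=x_+(\pm c_1)=-x_+(\pm c_2)$. The coefficient of $c$
in \eqref{eq:det} is $l(x):=3(y-1)t+(3y-1)x$, and we obtain $c_1l(x)=c_2l(-x)=0$.
Since $l(x)+l(-x)\ne0$, one of the $c_k$ vanishes, say $c_1$. Then
$x=-2t+\sqrt{t^2+3\beta^2}$. If $c_2\neq0$, the equation $l(-x)=0$ leaves at most two
values of $t$, and \eqref{eq:det} leaves at most two values of $c_2$ for each.
\end{proof}

We denote by $\mathcal E_+(\theta)$ and $\mathcal E_-(\theta)$ the invariant subspaces
belonging to $g_1,\dots,g_4$ and to $g_5,\dots,g_8$. They depend analytically on
$\theta$.

\subsection{Hermitian forms with rational entries}

Let $K:=\R(w_1,w_2)$, with the involution $\bar f(w):=f(w_1^{-1},w_2^{-1})$ and its
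fixed field $K_0$. On the torus, the involution is complex conjugation. Pointwise
statements about elements of $K$ are understood to hold on the torus outside the
zero set of some nonzero Laurent polynomial. This applies in particular to signs,
signatures and inequalities. A \emph{norm} is an element $f\bar f\ne0$.

We use the following classical facts.
\begin{itemize}
\item Hermitian forms $h$ over $K$ are isometric if the quadratic forms
$z\mapsto h(z,z)$ over $K_0$ are isometric \cite{Jacobson}.
\item An element of the Witt ring of a field is torsion if its signature vanishes at
every ordering (Pfister's local-global principle, see \cite{Lam}).
\item For a field of transcendence degree two over $\R$, the third power $I^3$ of the
fundamental ideal of the Witt ring is torsion free \cite{EL}; see also
\cite[\S35]{EKM}.
\item The signs of finitely many functions at an ordering of the function field of a
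real variety are also their signs at a Zariski dense set of real points
(Artin--Lang, see \cite{BCR}).
\end{itemize}
They combine as follows.

\begin{lemma}\label{lem:forms}
Two nondegenerate Hermitian forms over $K$ of the same dimension are isometric if
they have the same signature on the torus and their determinants differ by a norm.
In particular:
\begin{enumerate}
\item[(i)] a definite form on a plane represents every element of $K_0$ that has its
sign;
\item[(ii)] a form of dimension at least three whose determinant on some plane is
negative has a nonzero isotropic vector.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $K_0=\R(\cos\theta_1,\cos\theta_2,\sin\theta_1\sin\theta_2)$ and
$K=K_0(\sqrt\vartheta)$ with $\vartheta=\cos^2\theta_1-1$. Diagonalize the two forms
with entries $a_j$ and $b_j$, scaled so that $\prod a_j=\prod b_j$. The difference of
the associated quadratic forms is
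\[
\langle1,-\vartheta\rangle\otimes
\big(\langle a_1,a_2,\dots\rangle-\langle b_1,b_2,\dots\rangle\big)\in I^3K_0 .
\]
Its signature vanishes at orderings with $\vartheta>0$. At an ordering with
$\vartheta<0$, the signs of the $a_j$ and $b_j$ are attained at generic real points
with $\cos^2\theta_1<1$. These come from points of the torus, so the signature
vanishes again. The difference is therefore torsion, hence zero, and the forms are
isometric.

A plane of constant signature with determinant $\Delta$ is thus isometric to
$\diag(e,e\Delta)$ for each $e\in K_0$, $e\neq0$, that gives the right signature. This
proves (i). If $\Delta$ is negative, every $e\neq0$ qualifies. To prove (ii), take a
nonzero vector orthogonal to the plane. If its value $-e$ is not zero, add a vector
of the plane with value $e$.
\end{proof}

\subsection{Two conditions on a single vector}

Fix $a\in(y_0^2,y^2)$ and $b>y^2$, and set
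\[
\Gamma:=G-a,\qquad \varepsilon:=b-a,\qquad f:=\det\big(D_b(I-G)\Gamma\big),\qquad
\mom{X}{z}:=\langle z,Xz\rangle .
\]
By Lemma \ref{lem:gap}, the form $h(z,z'):=\langle z,\Gamma z'\rangle$ has signature
$(4,4)$. Its determinant $f$ is positive except at $\theta=0$, where it vanishes. We
look for nonzero $u\in K^8$ and $g\in K_0$ that satisfy two conditions:
\begin{enumerate}
\item $\mom{\Gamma^2(\Gamma-\varepsilon)}{u}=0$, which gives the vector $\Gamma u$ the
constant Rayleigh quotient $b$;
\item $\mom{\Gamma(\Gamma-\varepsilon)}{u}=\rho\,\mom{\Gamma^2}{u}$ with $\rho:=fg^2$,
which will allow us to add three vectors with Rayleigh quotient $a$.
\end{enumerate}

\begin{lemma}\label{lem:W}
If such $u$ and $g$ exist, there is a four dimensional subspace $W\subset K^8$ on
which the compression of $G$ has the eigenvalues $a,a,a,b$.
\end{lemma}

\begin{proof}
Let $m_k:=\mom{\Gamma^k}{u}$. The two conditions say that $m_3=\varepsilon m_2$ and
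$m_2-\varepsilon m_1=fg^2m_2$. So on the span of $u$ and $\Gamma u$, the form $h$ has
determinant $m_1m_3-m_2^2=-f(gm_2)^2$. The $h$-orthogonal complement of this plane
therefore has signature $(3,3)$ and determinant $-1$ up to a norm. By Lemma
\ref{lem:forms} it is hyperbolic, and it contains a three dimensional subspace $Z$ on
which $h$ vanishes.

We have $\langle Z,\Gamma u\rangle=h(Z,u)=0$ and $h(Z,\Gamma u)=0$. Hence the
compression of $\Gamma$ to $W:=Z\oplus K\,\Gamma u$ is zero on $Z$, and equal to
$m_3/m_2=\varepsilon$ on $\Gamma u$.
\end{proof}

It is convenient to express the conditions by the operators
\begin{equation}\label{eq:QQ}
\mathbf Q:=\Gamma\big((\Gamma-\varepsilon)^2+\rho\Gamma^2\big),\qquad
\mathbf Q':=\Gamma(\Gamma-\varepsilon)-\rho\Gamma^2,
\end{equation}
and the forms $Q(z,z'):=\langle z,\mathbf Qz'\rangle$ and
$Q'(z,z'):=\langle z,\mathbf Q'z'\rangle$. We write $Q(z)$ for $Q(z,z)$. Since
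$\mathbf Q+\varepsilon\mathbf Q'=(1+\rho)\Gamma^2(\Gamma-\varepsilon)$, the two conditions
are equivalent to $Q(u)=Q'(u)=0$. We first solve these equations with smooth
functions, and then pass to rational ones. We call a function $z$ on the torus
\emph{symmetric} if $z(-\theta)=\overline{z(\theta)}$.

\subsection{A smooth solution}

Since $f(0)=0$, a smooth $\rho$ has to vanish at $\theta=0$. This is why we place $b$
slightly above $g_4(0)=y^2$, and not in the spectral gap.

\begin{lemma}\label{lem:smooth}
For all $b>y^2$ close enough to $y^2$, there are smooth symmetric functions $u_\infty$
and $g_\infty>0$ that satisfy the two conditions at every $\theta$, with
$\|u_\infty\|>0$. The distance $\sigma_\infty$ from $\mathbf Q'u_\infty$ to the line
$\C\,\mathbf Qu_\infty$, in the energy norm, is continuous. It is positive outside a
finite set $F=-F$, and at least a constant times a power of the distance to $F$.
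\end{lemma}

\begin{proof}
Let $p:=p_0+w_1p_1+w_2p_2$ with $p_j\in\R^8$, and let $p_\pm$ be its components in
$\mathcal E_\pm$. Except at the four points with $2\theta=0$, the evaluation map
$\R^{24}\to\C^8$ is onto. The conditions $p_+=0$ and $p_-=0$ have real codimension
eight. Where $g_1\neq g_4$, the condition that $p_+$ is an eigenvector has real
codimension at least two. These conditions are semialgebraic, so we can count
dimensions and use Lemma \ref{lem:gap}. For generic $p_j$, the vectors $p_\pm$ vanish
nowhere, and $p_+$ is an eigenvector only on a finite set $F=-F$.

Near $\theta=0$, write $p_+=p'+p''$, where $p''$ belongs to the simple eigenvalue
$g_4$. For generic $p_j$, both parts have positive energy at $\theta=0$. Choose a
small closed disc $\mathcal B$ around $0$ on which this remains true and $g_3>g_4$. It
does not meet $F$. Take $b$ so close to $y^2$ that $g_3>b$ on $\mathcal B$ and $g_4>b$
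outside $\frac12\mathcal B$.

We set $u_\infty:=u_++\kappa_-p_-$. Here $u_+:=p'+\kappa p''$ on $\mathcal B$ and
$u_+:=p_+$ elsewhere, with a positive function $\kappa$ to be chosen. Let
$q(z):=\mom{\Gamma^2(\Gamma-\varepsilon)}{z}$. Then $q(p_-)<0$, and
$\lambda:=-\mom{\Gamma(\Gamma-\varepsilon)}{p_-}/q(p_-)$ is positive. Provided that
$q(u_+)>0$, the first condition holds with $\kappa_-^2:=-q(u_+)/q(p_-)$, and then
\[
\mom{\Gamma(\Gamma-\varepsilon)}{u_\infty}=r(u_+),\qquad
r(z):=\mom{(1+\lambda\Gamma)\Gamma(\Gamma-\varepsilon)}{z}.
\]
Outside $\frac12\mathcal B$, both $q(u_+)$ and $r(u_+)$ are positive.

On $\mathcal B$ we have $r(u_+)=r(p')+\kappa^2r(p'')$, where $r(p')>0$, and $r(p'')<0$ at
$\theta=0$. We take $\kappa^2=(f-r(p'))/r(p'')$ near $0$, a small constant on the rest
of $\frac12\mathcal B$, and $\kappa^2=1$ near $\partial\mathcal B$. We join these choices
by an even partition of unity. As $r(u_+)$ is affine in $\kappa^2$, it equals $f$ near
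$0$ and is positive elsewhere. With $\gamma:=g_4-a>0$, we also have on $\mathcal B$
\[
(1+\lambda\gamma)\,q(u_+)-\gamma\,r(u_+)
=\mom{\Gamma(\Gamma-\varepsilon)(\Gamma-\gamma)}{p'}>0,
\]
so indeed $q(u_+)>0$. The second condition now holds with the smooth positive function
$g_\infty^2:=r(u_+)/(f\mom{\Gamma^2}{u_\infty})$.

Outside $F$, the vector $u_\infty$ has components of positive energy for at least
three distinct eigenvalues. A nontrivial combination of the operators \eqref{eq:QQ} is
$\Gamma$ times a nonzero polynomial in $\Gamma$ of degree at most two, so it cannot
annihilate all these components. Hence $\sigma_\infty>0$ outside $F$. Furthermore
$\|\mathbf Qu_\infty\|>0$ everywhere, so $\sigma_\infty$ is continuous. Near $F$ it is
semialgebraic, and the {\L}ojasiewicz inequality \cite{BCR} gives the lower bound.
\end{proof}

\subsection{A rational solution}

To solve two quadratic equations, it is classical to look for a large subspace on
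which the first one holds identically, see e.g.\ \cite{Leep}. Here we also need the
second form to be indefinite on that subspace, and the smooth solution will provide
this.

\begin{lemma}\label{lem:rational}
For $b$ as in Lemma \ref{lem:smooth}, the two conditions have a solution with nonzero
$u\in K^8$ and $g\in K_0$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small. The constants in $\lesssim$ and $\gtrsim$ are independent of
$\theta$ and $\eta$.

\emph{Approximation.} For a large integer $k$, the even trigonometric polynomial
\[
\omega(\theta):=\prod_{\theta'\in F}
\big(2-\cos(\theta_1-\theta_1')-\cos(\theta_2-\theta_2')\big)^k
\]
satisfies $\omega\lesssim\sigma_\infty$. There are a real Laurent polynomial vector
$u_0$ and a nonzero Laurent polynomial $g\in K_0$ with
\[
|u_0-u_\infty|+|g-g_\infty|\le\eta^2\omega^4 .
\]
To obtain them, subtract a trigonometric polynomial with the same Taylor expansion to
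high order on $F$, approximate the continuous quotient by $\omega^4$ uniformly, and
symmetrize. From now on, the operators \eqref{eq:QQ} are formed with $\rho=fg^2$, so
they have entries in $K$.

For $\rho=fg_\infty^2$, the factor $(\Gamma-\varepsilon)^2+\rho\Gamma^2$ has positive
eigenvalues on the whole torus: $\rho>0$ for $\theta\ne0$, and $b$ is not an eigenvalue
of $G(0)$. Hence, for small $\eta$, the operators $\mathbf Q$, $\mathbf Q^{-1}$ and
$\mathbf Q'$ are uniformly bounded in the energy norm. Moreover, $Q$ is positive on
$\mathcal E_+$ and negative on $\mathcal E_-$.

\emph{Uniformly definite subspaces.} By Lemma \ref{lem:forms}, $Q$ is positive definite
on a four dimensional subspace $V_+^0\subset K^8$, and negative definite on another
one, $V_-^0$. The components $z_\pm\in\mathcal E_\pm$ of $z\in V_+^0$ satisfy
$|Q(z_-)|\le Q(z_+)$, and therefore $|Q(Gz_-)|\le(y_0/y)^4Q(Gz_+)$. The same argument
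applies to $I-G$ on $V_-^0$, with the ratio $(1-y^2)^2/(1-y_0^2)^2<1$. So the four
dimensional spaces $V_+:=GV_+^0$ and $V_-:=(I-G)V_-^0$ satisfy
\[
\pm Q(z)\gtrsim\|z\|^2\qquad\text{for } z\in V_\pm .
\]
For any planes $\Xi_\pm\subset V_\pm$, their sum $\Xi$ has the following two properties.
\begin{enumerate}
\item[(A)] $Q$ is nondegenerate on $\Xi$, and the $Q$-orthogonal projection onto $\Xi$
is uniformly bounded. Indeed, for $\xi_\pm\in\Xi_\pm$ we have
$\operatorname{Re}Q(\xi_++\xi_-,\xi_+-\xi_-)\gtrsim\|\xi_+\|^2+\|\xi_-\|^2$.
\item[(B)] If $e,\mu\in K_0$, $\mu>0$ and $|e|\le\mu$, there is $\xi\in\Xi$ with
$Q(\xi)=e$ and $\|\xi\|^2\lesssim\mu$. Indeed, by Lemma \ref{lem:forms}(i) some vector of
$\Xi_+$ has the value $2\mu$. Subtracting its $Q$-projection onto $\Xi_-$ gives a vector
$\xi'$ that is $Q$-orthogonal to $\Xi_-$, with $Q(\xi')\ge2\mu$ and
$\|\xi'\|^2\lesssim\mu$. Add a vector of $\Xi_-$ with the negative value $e-Q(\xi')$.
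\end{enumerate}

\emph{A first isotropic vector.} We have $|Q(u_0)|\lesssim\eta^2\omega^4$. Apply (B), with
planes that are $Q$-orthogonal to $u_0$ and with $e=-Q(u_0)$. Adding the result to $u_0$
gives $u_1\in K^8$ with $Q(u_1)=0$ and $\|u_1-u_\infty\|\lesssim\eta\omega^2$. Let $v_0$
be the component of $\mathbf Q'u_1$ that is orthogonal to $\mathbf Qu_1$ in energy, and
let $\sigma:=\|v_0\|$. For small $\eta$,
\[
|Q'(u_1)|\lesssim\eta\omega^2,\qquad \sigma\gtrsim\omega,\qquad
Q(u_1,v_0)=0,\qquad Q'(u_1,v_0)=\sigma^2 .
\]

\emph{A second one.} Choose new planes $\Xi_\pm\subset V_\pm$ on which both $Q(u_1,\cdot)$
and $Q'(u_1,\cdot)$ vanish. Let $v_1$ be $v_0$ minus its $Q$-projection onto $\Xi$. By (A),
$\|v_1\|\lesssim\sigma$. By (B), there is $\xi\in\Xi$ with $Q(\xi)=-Q(v_1)$ and
$\|\xi\|\lesssim\sigma$. We take $\xi=0$ if $Q(v_1)=0$. Then $u_2:=v_1+\xi$ satisfies
\[
Q(u_2)=Q(u_1,u_2)=0,\qquad Q'(u_1,u_2)=\sigma^2,\qquad |Q'(u_2)|\lesssim\sigma^2 .
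\]
The determinant of $Q'$ on $u_1,u_2$ is $Q'(u_1)Q'(u_2)-\sigma^4$. Since
$|Q'(u_1)Q'(u_2)|\lesssim\eta\sigma^4$, it is negative for small $\eta$.

\emph{A third one.} The $Q$-orthogonal complement of $\xi$ in $\Xi$ is nondegenerate, has
dimension at least three, and is $Q$-orthogonal to $u_1$ and $u_2$. It meets both $\Xi_+$
and $\Xi_-$ nontrivially, so it contains a plane of negative determinant. By Lemma
\ref{lem:forms}(ii), it contains a hyperbolic plane. At least one of the two isotropic
basis vectors of this plane lies outside the totally isotropic span of $u_1$ and $u_2$.
Call it $u_3$.

Now $Q$ vanishes on the three dimensional span of $u_1,u_2,u_3$. By Lemma
\ref{lem:forms}(ii), applied to $Q'$, this span contains $u\ne0$ with $Q'(u)=0$.
\end{proof}

\subsection{The stencil}

\begin{proof}[Proof of Theorem \ref{thm:yes}]
Lemmas \ref{lem:W} and \ref{lem:rational} provide $W$. The polynomial vectors in its
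energy orthogonal complement form the kernel of a map between free modules over
$\R[w_1,w_2]$. This ring has global dimension two, so the kernel is projective, and hence
free \cite{Seshadri}. Let the four columns of $P_b$ be a basis. The cokernel of $P_b$ is
torsion free, so $P_b$ keeps rank four modulo every irreducible polynomial. Its maximal
minors are therefore coprime and have finitely many common zeros. Let $\Sigma$ consist of
$\theta=0$ and those zeros that lie on the torus, and set $P:=HP_b$.

The range of $H$ is $A$-orthogonal to the red functions. Hence
$\Pi:=I-\Pi_r-\Pi_0=(I-\Pi_0)(I-\Pi_r)$ is the $A$-orthogonal projection onto $HW$. The
operator $E_m$ maps into $HW$. There it equals $\Pi(I-\Pi_b)\Pi$ and acts as the compression
of $G$, which is self-adjoint with eigenvalues $a,a,a,b$. This gives
$E_m(E_m-a)(E_m-b)=0$.

It also shows that the principal angles between the ranges of $\Pi$ and $I-\Pi_b$, of
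dimensions $4$ and $8$, have cosines $\sqrt a,\sqrt a,\sqrt a,\sqrt b$. The sum of these two
projections thus has the eigenvalues $1\pm\sqrt a$ and $1\pm\sqrt b$, and $1$ and $0$ four
times each. Since $\Pi_r+\Pi_b+\Pi_0=2I-\Pi-(I-\Pi_b)$, the second claim follows.

Both claims are identities between rational functions, so they hold wherever $A_0$ is
invertible, that is, outside $\Sigma$. The frequencies in $\Sigma$ add only finitely many
eigenvalues.
\end{proof}

\section{Consequences for the Solvers}

Take the stencil of Theorem \ref{thm:yes} and an initial error without components at the
frequencies in $\Sigma$. In exact arithmetic, GMRES with the multiplicative preconditioner
then terminates in at most three steps, and conjugate gradients with the additive one in at
most six. The spectral radius of $E_m$ on these components is $b$, which can be taken
arbitrarily close to $0.04$ for $\delta_0=5/2$ and to $1/9$ for $\delta_0=3$.

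With antiperiodic boundary conditions, $A$ is invertible and the frequencies are given by
$w_k^J=-1$. These sets are disjoint as $J$ runs through the powers of two. On all
sufficiently fine meshes of this kind they avoid $\Sigma$, and the iteration counts hold for
every right hand side.

Theorem \ref{thm:yes} does not cover the hybrid method. That method can be clustered in 2D
if the restriction $R$ is chosen independently of $P$. The problem then becomes linear, and
we can use the idea of deadbeat feedback from control theory.

\begin{proposition}
Let $d=2$, $\delta_0\ge5/2$ and $\alpha=1$. There are real finite stencils $P$ and $R$ such
that, outside a finite set of frequencies, $A_0:=RAP$ is invertible and
$E:=(I-PA_0^{-1}RA)(I-D^{-1}A)$ satisfies $E^4=0$.
\end{proposition}

\begin{proof}
For each $\theta$ there is a complex $8\times4$ matrix $U$ with $\det(U,GU)\neq0$: pair the
eigenvectors in $\mathcal E_+$ with those in $\mathcal E_-$, and take their sums as columns.
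The matrices without this property therefore have real codimension at least two. As in the
proof of Lemma \ref{lem:smooth}, for generic real $U=U_0+w_1U_1+w_2U_2$ the determinant
vanishes at finitely many frequencies.

Let $Y$ consist of the last four rows of $(U,GU)^{-1}$, and let $s:=\det A\,\det(U,GU)$. Then
\[
P:=\begin{pmatrix}0\\GU\end{pmatrix},\qquad R:=s\,(0,\;Y)A^{-1}
\]
have Laurent polynomial entries, and $RAP=sI$. We obtain $E=\diag(I,Z)\,T$, where $Z:=I-GUY$
is the projection onto the range of $U$ along the range of $GU$. Hence $ZGZ=0$. Since
$E^2=\diag(D_r^{-1}CZD_b^{-1}C^*,\,ZG)$, both blocks of $E^4$ contain the factor $ZGZ$.
\end{proof}

\section{Conclusion}

We asked whether a sufficiently wide interpolation stencil can always cluster the spectrum
of a two-level DG method. For our periodic model problem with Galerkin coarse operators, the
answer depends on the dimension. For $d\ge3$, the symmetry of the mesh produces an eigenvalue
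of the smoother whose multiplicity is at least three times the number of coarse unknowns per
cell, and no stencil clusters any of the three methods. For $d=2$ and $\delta_0\ge5/2$, the
additive and multiplicative methods can be clustered, although not by an interpolation that
stays within a coarse cell, and not for $\delta_0<5/4$.

Our proof establishes the existence of the stencil, but does not bound its width or the
conditioning of its coarse operator. The range $5/4\le\delta_0<5/2$ is not settled in 2D. We
have also not decided whether a wide stencil with $R=P^\intercal$ can cluster the hybrid method
of \cite{GL21} in 2D when $\delta_0\ge5/4$.

\end{document}
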